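# The Exact Price of Competing With Every Hyperprior in a Heteroscedastic Hierarchical Model

Claude

*Autonomous unpublished manuscript*

Xie, Kou, and Brown (2012) showed that a shrinkage estimator tuned by Stein's unbiased risk estimate (SURE) does asymptotically as well as the hierarchical Bayes estimator built on any hyperprior for the prior variance. We determine how far this guarantee can be improved. Consider $p$ normal means with bounded mean square and known variances in a fixed interval $[a,1]$, $0<a<1$. When the variances fill the interval in a sense made precise below, the minimax regret relative to the best hyperprior and location is asymptotic to
$$\frac{\mathbf E(1-a)}{\pi\mathbf K(a)}\cdot\frac{\log p}{p},$$
where $\mathbf K$ and $\mathbf E$ are the complete elliptic integrals. For shrinkage toward the origin, minimizing SURE over hyperpriors attains this constant. With a data-driven location, a slightly penalized version does. We also find the exact constant for the least favorable variances in $[a,1]$. In a normal-prior example, the original semiparametric estimator has regret of order at least $p^{-2/3}$.

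KEY WORDS: Equilibrium measure; Hierarchical Bayes; Minimax regret; Sharp constant; Stein's unbiased risk estimate.

## 1. INTRODUCTION

A hierarchical Bayes analysis of many normal means requires a hyperprior for their variance $\lambda$. When the sampling variances are equal, the posterior mean under any hyperprior coincides with the Bayes rule for a single value of $\lambda$. When they differ, averaging over $\lambda$ produces new patterns of shrinkage. One may then ask what it costs to do as well as the best hyperprior.

Xie, Kou, and Brown (2012; hereafter XKB) noted in their Section 6 that every hyperprior shrinks noisier observations more. They minimized SURE over all shrinkage factors with this monotonicity and proved that the excess risk tends to zero. A referee's comment recorded after their Theorem 3.2 raises the question of rates in such results.

Several rates are known for related benchmarks. Remainders of order $p^{-1/2}$ were obtained by Beran and Dümbgen (1998) for monotone shrinkage, and by Ignatiadis and Wager (2019) for the one-parameter heteroscedastic class. For ordered smoothers in homoscedastic noise, Bellec and Yang (2019) improved the bound of Kneip (1994) to $O(1/p)$. Their benchmark is the best single tuning parameter, not the best mixture. Optimal orders for mixtures of a finite dictionary appear in Tsybakov (2003) and Lecué (2013), and Barnhard (2026) analyzed SURE averaging over a finite library. Ghosh et al. (2025) obtained nearly parametric regret for nonparametric SURE methods. None of these results gives a sharp constant for the hyperprior benchmark, and we know of none that does.

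We find that constant for normal observations whose variances are bounded away from zero and infinity. The lower bound holds for all estimators, and SURE attains it. For bounded means the two bounds agree up to $o(\log p/p)$ for every such variance sequence. The constant is not monotone in the spread of the variances: numerically, the hardest ratio of largest to smallest variance is about $2.35$.

Several ideas are borrowed. Sharp logarithmic risks for analytic classes go back to Golubev, Levit, and Tsybakov (1996). The link between widths of analytic classes and Green potentials is classical (Widom 1972; Fisher and Micchelli 1980). Eigenvalue decay from displacement structure is treated by Beckermann and Townsend (2017). Our penalty for the location is the $Q$-aggregation penalty (Dai, Rigollet, and Zhang 2012; Bellec 2018), used with a vanishing weight so that it does not affect the constant.

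Section 2 defines the problem. Section 3 gives the lower bound and treats shrinkage toward the origin, and Section 4 frees the location. Section 5 evaluates the constants. Section 6 returns to the estimator of XKB, and Section 7 concludes. All proofs are in the Appendix.

## 2. BASIC SETUP

We observe independent
$$X_i\sim N(\theta_i,A_i),\qquad 1\ge A_1\ge\dots\ge A_p\ge a,$$
where the $A_i$ are known and may depend on $p$, and $a\in(0,1)$ is fixed. The upper bound $1$ is a choice of units. The loss is $l_p(\theta,\hat\theta)=p^{-1}|\hat\theta-\theta|^2$, and the risk $R_p$ is its expectation. For fixed $M>0$, let
$$\Theta_\infty=\{\theta:\max_i\theta_i^2\le M\}\ \subset\ \Theta_2=\{\theta:|\theta|^2\le Mp\}.$$
For our variances, $\Theta_2$ corresponds to condition (B) of XKB.

Suppose that $\theta_i\mid\lambda\sim N(\mu,\lambda)$ and that $\lambda$ has a hyperprior. The posterior mean, Equation (6.1) of XKB, has the form $\hat\theta^{b,\mu}_i=X_i-b_i(X_i-\mu)$, where $b$ belongs to the compact convex set
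$$\mathcal B=\Big\{b:\ b_i=\int\frac{A_i}{A_i+\lambda}\,\varpi(d\lambda),\ \ \varpi\text{ a probability measure on }[0,\infty]\Big\}.$$
Given $X$ and $\mu$, each $\varpi$ with bounded support is the posterior of some hyperprior, obtained by dividing by the likelihood. Hence a minimum over $\mathcal B$ is an infimum over hyperpriors. Using the oracle loss and the range of locations of XKB, define the regret
$$r_p(\theta,\hat\theta)=R_p(\theta,\hat\theta)-E\min_{b\in\mathcal B,\ |\mu|\le\max_i|X_i|}l_p(\theta,\hat\theta^{b,\mu}).$$
Let $r_p^0$ be the same quantity with $\mu$ fixed at $0$. Then
$$R_p(\theta,\hat\theta)-\min_{b\in\mathcal B}R_p(\theta,\hat\theta^{b,0})\ \le\ r^0_p(\theta,\hat\theta)\ \le\ r_p(\theta,\hat\theta).\tag{2.1}$$

Our bounds involve a weighted count of effective parameters. Put $t_i=(1-\sqrt{A_i})/(1+\sqrt{A_i})$. For positive weights $w=(w_i)$, define
$$K_w=\Big(\frac{\sqrt{w_iw_j}}{1-t_it_j}\Big)_{i,j\le p},\qquad H_w=K_w(I+K_w)^{-1},\qquad D(w)=\sum_iA_i(H_w)_{ii}.$$
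Write $D_p$ for the value of $D(w)$ at $w\equiv1$. It depends on the variances only.

Throughout, $L=\log p$, and products and functions of vectors are taken coordinatewise. Unless stated otherwise, the constants $c,C>0$ and the meaning of "large $p$" depend only on $a$ and $M$.

## 3. A LOWER BOUND AND THE RISK OF THE SURE ESTIMATOR

The first theorem bounds the smallest quantity in (2.1), and so bounds all three.

*Theorem 3.1.* For large $p$, all variances in $[a,1]$, and every estimator $\hat\theta$,
$$\sup_{\theta\in\Theta_\infty}\Big[R_p(\theta,\hat\theta)-\min_{b\in\mathcal B}R_p(\theta,\hat\theta^{b,0})\Big]\ge\frac{2D_p-C\log L}{p}.$$

To match this bound, choose the hyperprior by SURE. Let $\hat\theta^H=\hat\theta^{\hat b,0}$, where
$$\hat b=\arg\min_{b\in\mathcal B}\sum_i\big[b_i^2X_i^2+(1-2b_i)A_i\big].$$

*Theorem 3.2.* For large $p$, all variances in $[a,1]$, and all $\theta\in\Theta_2$,
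$$r_p^0(\theta,\hat\theta^H)\le\frac{2D(1+\theta^2)+CL^{7/8}}{p}.$$

## 4. SHRINKAGE TOWARD A DATA-DRIVEN LOCATION

Once $\mu$ is free, the class of estimators is no longer convex, so we allow averages. Write $s=s(b,\mu)=b(X-\mu)$. For a probability measure $\Pi$ on $\mathcal B\times\{|\mu|\le\max_i|X_i|\}$, put $\bar s=\int s\,d\Pi$ and $\bar b=\int b\,d\Pi$. Let $\Pi$ minimize
$$|\bar s|^2-2\langle\bar b,A\rangle+\delta\int|s-\bar s|^2d\Pi,\qquad\delta=\tfrac14L^{-1/8},\tag{4.1}$$
and set $\hat\theta^{HM}=X-\bar s$.

Up to an additive constant, the first two terms of (4.1) are $p$ times the SURE of the averaged rule. The criterion equals $(1-\delta)|\bar s|^2$ plus a linear function of $\Pi$. It is therefore convex, and the minimizing $\bar s$ is unique. The estimator does not use $M$.

*Theorem 4.1.* For large $p$, all variances in $[a,1]$, and all $\theta\in\Theta_2$,
$$r_p(\theta,\hat\theta^{HM})\le\frac{2D(1+\theta^2)+CL^{7/8}}{p}.$$

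*Corollary 4.1.* Uniformly over all variances in $[a,1]$,
$$\inf_{\hat\theta}\sup_{\theta\in\Theta_\infty}r_p(\theta,\hat\theta)=\frac{2D_p+O(L^{7/8})}{p}.$$
The same holds for the other two regrets in (2.1).

The corollary identifies the leading term whenever $D_p/L^{7/8}\to\infty$. In that case the leading term is the same whether the oracle minimizes risk or realized loss, and whether or not it chooses the location.

## 5. THE EXACT CONSTANTS

For $0<m<1$, let
$$\mathbf K(m)=\int_0^{\pi/2}\frac{d\phi}{\sqrt{1-m\sin^2\phi}},\qquad\mathbf E(m)=\int_0^{\pi/2}\sqrt{1-m\sin^2\phi}\,d\phi,\qquad\kappa(m)=\frac{\mathbf E(1-m)}{\pi\mathbf K(m)}.$$
We say that the variances fill $[a,1]$ if the following holds.

(F) The smallest number of $A_i$ in a subinterval of $[a,1]$ of length $L^{-2}$ is $p^{1-o(1)}$.

Equally spaced variances satisfy (F). So, almost surely, do independent draws from a density bounded away from zero on $[a,1]$.

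*Theorem 5.1.* Assume (F), and let $\Theta$ be either $\Theta_\infty$ or $\Theta_2$. Then
$$\lim_{p\to\infty}\frac p{\log p}\inf_{\hat\theta}\sup_{\theta\in\Theta}r_p(\theta,\hat\theta)=\lim_{p\to\infty}\frac p{\log p}\sup_{\theta\in\Theta}r_p(\theta,\hat\theta^{HM})=\kappa(a).$$
The same holds with $r_p^0$ and $\hat\theta^H$.

The constant depends neither on $M$ nor on the density of the variances. Four of the six simulations of XKB draw the variances from $\mathrm{Unif}(0.1,1)$, for which the constant is $\kappa(0.1)\approx0.218$.

Without (F), the variances may have gaps or clusters on many scales. No such arrangement is asymptotically harder than the hardest interval.

*Theorem 5.2.* Let $\Theta$ be either $\Theta_\infty$ or $\Theta_2$. Then
$$\lim_{p\to\infty}\frac p{\log p}\ \sup_{A\in[a,1]^p}\ \inf_{\hat\theta}\ \sup_{\theta\in\Theta}r_p(\theta,\hat\theta)=\max_{a\le m<1}\kappa(m),$$
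and $\hat\theta^{HM}$ attains this limit. The same holds with $r_p^0$ and $\hat\theta^H$.

We have $\kappa(m)\to2/\pi^2\approx0.203$ as $m\to0$, and $\kappa(m)\to0$ as $m\to1$. Numerically, the maximum of $\kappa$ is about $0.2326$, near $m=0.43$. Intuitively, adding more precise observations creates new directions to estimate, but it also helps to determine the shrinkage of the noisy observations, where errors cost most.

## 6. COMPARISON WITH SEMIPARAMETRIC SURE SHRINKAGE

Let $\hat\theta^{SM}$ be the estimator of XKB, which minimizes SURE over $\mu$ and over all $b\in[0,1]^p$ that are nondecreasing in the variance. Their Theorem 6.1 gives $r_p(\theta,\hat\theta^{SM})\le o(1)$ under their conditions. The next result shows that no sharper analysis of $\hat\theta^{SM}$ can reach the optimal rate, even when the normal prior is correct.

*Theorem 6.1.* Let the $A_i$ be equally spaced on $[a,1]$, and let $\mathrm{ave}$ denote the average over $\theta\sim N(0,I_p)$. For large $p$,
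$$\mathrm{ave}\ r_p(\theta,\hat\theta^{SM})\ge cp^{-2/3},\qquad\mathrm{ave}\ r_p(\theta,\hat\theta^{HM})\le(\kappa(a)+o(1))\frac{\log p}p.$$

## 7. SUMMARY

For means with bounded mean square and variances that fill $[a,1]$, competing with every hyperprior costs $(\kappa(a)+o(1))\log p/p$. SURE achieves this when it is minimized over hyperpriors directly, with a small penalty if the location is free. The larger monotone class can still have a better oracle when means and variances are strongly related, so Theorem 6.1 is not a dominance result. Our results require normal errors and known variances bounded away from zero. Since $\log p$ grows slowly, lower-order terms will matter at moderate $p$.

## APPENDIX: PROOFS

Let $\rho=(1-\sqrt a)/(1+\sqrt a)$, so that $0\le t_i\le\rho<1$. Let $n\asymp L$ be the least integer with $\rho^n\le p^{-10}$. Write $\|y\|_*=\max_k|\sum_{i\le k}y_i|$. Every $b\in\mathcal B$ satisfies
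$$1\ge b_1\ge\dots\ge b_p\ge ab_1,\qquad|\langle b,y\rangle|\le b_1\|y\|_*.\tag{A.1}$$
The last inequality is the summation by parts used by XKB.

*Lemma A.1.* Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $K_w$.

(i) $\sigma_{j+1}\le\rho^2\sigma_j$. Hence $\operatorname{tr}H_w\le C\log(2+\sum w_i)$ and $\operatorname{tr}(H_w-H_w^2)\le C$. Also $\sum_{\sigma_j\le R}\sigma_j/(1+\sigma_j)\le C\log R$ for $R\ge2$.

(ii) At $f=0$, the function $f\mapsto\log\det(I+K_{we^f})$ on $\mathbb R^p$ has gradient $((H_w)_{ii})$. Its Hessian form $\mathcal Q_w$ satisfies $0\le\mathcal Q_w(f)\le\max_i f_i^2\cdot\operatorname{tr}H_w$. If $|f_i|\le\Lambda$ and $|f_i-f_j|\le\Lambda|A_i-A_j|$ for all $i,j$, then $\mathcal Q_w(f)\le C\Lambda^2$.

(iii) If $\sum w_i\le p^2$ and $\max_i|\log(w_i'/w_i)|\le\Lambda\le L$, then $|D(w)-D(w')|\le C\Lambda\sqrt L$. For any $w,w'$ that differ in only $h$ coordinates, $|D(w)-D(w')|\le2h$.

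*Proof.* Drop the subscript $w$. With $T=\operatorname{diag}(t_i)$, the matrix $K-TKT$ has rank one. Therefore $\sigma_{j+1}(K)\le\sigma_j(TKT)\le\rho^2\sigma_j(K)$. The rest of (i) follows by summing geometric series.

Differentiation gives the stated gradient and
$$\mathcal Q(f)=\sum_if_i^2H_{ii}-\sum_{i,j}f_if_jH_{ij}^2=\sum_if_i^2(H-H^2)_{ii}+\tfrac12\sum_{i,j}(f_i-f_j)^2H_{ij}^2.$$
Let $Z=\operatorname{diag}(\sqrt{A_i})$. To finish (ii), it suffices to bound the Frobenius norm of $ZH-HZ$. Since
$$1-t_it_j=\frac{2(\sqrt{A_i}+\sqrt{A_j})}{(1+\sqrt{A_i})(1+\sqrt{A_j})},$$
we have $ZK+KZ=yy^\top$ for some vector $y$. In an eigenbasis of $K$ this reads $Z_{jk}(\sigma_j+\sigma_k)=y_jy_k$. Thus $y_j^2\le2\sigma_j$ and $Z_{jk}^2(\sigma_j-\sigma_k)^2\le4\sigma_j\sigma_k$. Consequently
$$\|ZH-HZ\|_F^2=\sum_{j,k}\frac{Z_{jk}^2(\sigma_j-\sigma_k)^2}{(1+\sigma_j)^2(1+\sigma_k)^2}\le4\{\operatorname{tr}(H-H^2)\}^2\le C.$$

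For (iii), let $f=\log(w'/w)$. The derivative of $D(we^{xf})$ in $x\in[0,1]$ is the Hessian bilinear form at $we^{xf}$ applied to $(A,f)$. By Cauchy–Schwarz and (ii), its absolute value is at most $C\Lambda\sqrt L$. In the second case, $H_w-H_{w'}$ has rank at most $2h$ and norm at most $1$. □

*Lemma A.2.* (i) Every $b\in\mathcal B$ can be written as $b=\sum_{k\ge0}\beta_kt^k$ with $|\beta_k|\le1$.

(ii) For $0<\gamma\le1/4$ there is $b^\circ\in\mathcal B$ with the following property. If $\sum_{k\ge0}(k+1)|c_k|\le\gamma/8$, then $b^\circ+\sum c_kt^k$ belongs to $\mathcal B$ and has coordinates in $[1-3\gamma,1)$.

*Proof.* Put $\lambda=\tan^2(\phi/2)$ with $\phi\in[0,\pi]$. Summing the series verifies that
$$\frac{A_i}{A_i+\lambda}=\cos^2(\phi/2)-\sin\phi\sum_{k\ge1}t_i^k\sin k\phi,\tag{A.2}$$
which proves (i).

For $k\ge1$, the signed density $q_k=-2\sin(k\phi)/(\pi\sin\phi)$ is bounded by $2k/\pi$. Integrating (A.2) against it gives $t_i^k+e_k$, where $e_k$ is a constant with $|e_k|\le2k$. Let $b^\circ$ come from the measure with density $\gamma/\pi$, mass $1-2\gamma$ at $\phi=0$, and mass $\gamma$ at $\phi=\pi$.

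Add the density $\sum_{k\ge1}c_kq_k$ and the mass $c_0-\sum_{k\ge1} c_ke_k$ at $0$. Restore total mass one at $\pi$, where (A.2) vanishes. These three changes are at most $\gamma/(4\pi)$, $\gamma/4$, and $\gamma/2$ in absolute value. The result is a probability measure that represents $b^\circ+\sum c_kt^k$. It has mass at least $1-3\gamma$ at $0$ and positive mass at $\pi$. □

*Proof of Theorem 3.1.* Take $w\equiv1$. Let $u_1,\dots,u_N$ be orthonormal eigenvectors of $K_w$ for the eigenvalues $\sigma_j>L^{15}$, and let $P$ project onto their span. By Lemma A.1(i) and the inequality $P\preceq L^{-15}K_w$,
$$N\le CL,\qquad P_{ii}\le CL^{-15},\qquad\sum_iA_iP_{ii}\ge D_p-C\log L.$$
The eigenvalue equation gives $u_j=\sum_kc_{jk}t^k$ with $c_{jk}=\langle u_j,t^k\rangle/\sigma_j$. Here $\sum_kc_{jk}^2=1/\sigma_j$ and $|c_{jk}|\le\sqrt p\rho^k/\sigma_j$. Splitting the sum at $k=n$ yields $\sum_k(k+1)|c_{jk}|\le CL^{-6}$. By Lemma A.2 with $\gamma=L^{-3}$,
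$$b=b^\circ+\sum_{j\le N}\beta_ju_j\in\mathcal B\quad\text{for all }\beta\in[-L,L]^N.$$

Draw the $\beta_j$ independently from the density $L^{-1}\cos^2(\pi x/2L)$ on $[-L,L]$, whose Fisher information is $\pi^2/L^2$. Given $\beta$, draw independent $\theta_i\sim N(0,A_i(1-b_i)/b_i)$. Then $X_i\mid\beta\sim N(0,A_i/b_i)$ and $E(\theta\mid X,\beta)=\hat\theta^{b,0}$. Write an arbitrary estimator as $\hat\theta_i=(1-\hat b_i)X_i$. The prior average of $p$ times the bracket in the theorem is at least
$$E|\hat\theta-\theta|^2-E|\hat\theta^{b,0}-\theta|^2=\sum_iE\,X_i^2(\hat b_i-b_i)^2\ge\sum_iA_iE_i(\hat b_i-b_i)^2.\tag{A.3}$$
Here $E_i$ refers to the joint law of $(X,\beta)$ multiplied by $b_iX_i^2/A_i$. Under that law $\beta$ has the same prior, and $b_iX_i^2/A_i$ is conditionally $\chi^2_3$.

We now use the van Trees argument (Gill and Levit 1995). Let $S_i$ be the derivative of the log joint density under $E_i$ in the $\beta$-direction $(u_{ji})_{j\le N}$. In this direction each $b_l$ has derivative $P_{il}$, and $\sum_lP_{il}^2=P_{ii}$. The Fisher information of $X_l$ for $b_l$ is $1/(2b_l^2)$ if $l\ne i$, and $3/(2b_i^2)$ if $l=i$. Hence
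$$E_iS_i^2\le\frac{P_{ii}/2+P_{ii}^2}{(1-3\gamma)^2}+\frac{\pi^2P_{ii}}{L^2}.$$
If $E_i(\hat b_i-b_i)^2$ is finite, integration by parts gives $E_i[(\hat b_i-b_i)S_i]=P_{ii}$. By Cauchy–Schwarz, $E_i(\hat b_i-b_i)^2\ge(2-CL^{-2})P_{ii}$. So (A.3) is at least $2D_p-C\log L$.

Finally, we may assume that $\hat\theta$ takes values in $\Theta_\infty$, since projecting onto that cube does not increase the loss there. The conditional prior variances are $O(L^{-3})$, so $P(\theta\notin\Theta_\infty)\le2pe^{-cL^3}$. On that event $pR_p\le2Mp+2|\theta|^2$, so it contributes at most $o(1)$ to the prior average. □

*Proof of Theorems 3.2 and 4.1.* We prove Theorem 4.1. For Theorem 3.2, fix all locations at $0$, take $\delta=0$, and omit Step 4 and the bounds on $\Xi$.

Put $\eta=L^{-1/8}$ and $\varepsilon=X-\theta$. Let $(b^*,\mu^*)$ be the oracle's choice and $s^*=s(b^*,\mu^*)$. We must bound the mean of
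$$\mathcal E=|\varepsilon-\bar s|^2-|\varepsilon-s^*|^2.$$
Comparison with $b=0$ in (4.1) gives $|\bar s|^2\le2p$, so $\mathcal E\le2|\varepsilon|^2+4p$. Events of probability $O(p^{-2})$ therefore contribute $O(1)$, and we discard them as they arise.

*Step 1: The oracle's location is bounded.* By Gaussian tail bounds, we may assume that $|\varepsilon|^2\le2p$, $\langle\varepsilon,X\rangle\ge ap/2$, and $\|\varepsilon\|_*\le p^{3/4}$. Then $|X|\le C\sqrt p$. Comparison with $\mu=0$ and a small constant vector $b$ gives
$$2\langle\varepsilon,s^*\rangle-|s^*|^2\ge cp,$$
and in particular $|s^*|\le C\sqrt p$. Suppose that $|\mu^*|\ge2|X|/\sqrt p$. By (A.1), $|s^*|\ge ab_1^*|\mu^*|\sqrt p/2$, so $b_1^*|\mu^*|\le C$. Therefore
$$cp\le2b_1^*|\varepsilon||X|+2b_1^*|\mu^*|\,\|\varepsilon\|_*\le Cp/|\mu^*|+Cp^{3/4}.$$
In either case $|\mu^*|\le M'$, where $M'$ depends only on $a$ and $M$.

*Step 2: Gram matrices.* Let $v_i=(t_i^k)_{0\le k<n}$. If $\sum w_i\le p^2$, truncating the series for $1/(1-t_it_j)$ and using the resolvent identity gives
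$$w_iv_i^\top\Big(I+\sum_jw_jv_jv_j^\top\Big)^{-1}v_i=(H_w)_{ii}+O(p^{-2}).\tag{A.4}$$
Let $G_-=a\sum_iv_iv_i^\top+I/n$, and call $i$ *heavy* if $v_i^\top G_-^{-1}v_i>L^{-1/2}$. Apply (A.4) with $w\equiv an$. Eigenvalues above $L^3$ contribute at most $(K_w)_{ii}/L^3=O(L^{-2})$ to each $(H_w)_{ii}$. The other eigenvalues contribute $O(\log L)$ to the trace. So the number of heavy indices is $h\le C\sqrt L\log L$.

Write $\sum'$ for sums over the remaining indices. For $|\mu|\le M'$, define
$$m_i(\mu)=(\theta_i-\mu)^2+A_i,\qquad\xi_i(\mu)=A_i-\varepsilon_i(X_i-\mu),\qquad R_0=a\sum_{\rm heavy}v_iv_i^\top+I/n,$$
$$G_\mu={\sum}'m_i(\mu)v_iv_i^\top+R_0,\qquad\hat G_\mu={\sum}'(X_i-\mu)^2v_iv_i^\top+R_0,\qquad g_\mu={\sum}'\xi_i(\mu)v_i.$$
Then $G_\mu\succeq G_-$. Since $|\partial_\mu\log m_i|\le a^{-1/2}$, we also have $G_\mu\preceq e^{C|\mu-\mu'|}G_{\mu'}$. The $\xi_i(\mu)$ are independent and centered, with
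$$\operatorname{var}\xi_i(\mu)=A_im_i(\mu)+A_i^2\le2A_im_i(\mu).\tag{A.5}$$

We use Theorem 6.2 of Tropp (2012). If $Z_i$ are independent centered symmetric $n\times n$ matrices with $EZ_i^k\preceq\frac{k!}2R^{k-2}V_i$ for all $k\ge2$, then
$$P\Big\{\lambda_{\max}\Big(\sum Z_i\Big)\ge x\Big\}\le n\exp\Big\{-\frac{x^2/2}{\|\sum V_i\|+Rx}\Big\}.$$
Let $x_i=G_0^{-1/2}v_i$, $m_i=m_i(0)$, and $\bar x=L^{-1/4}$. For indices that are not heavy, $|x_i|\le\bar x$ and $m_i|x_i|^2\le1$. Moreover $\sum'm_ix_ix_i^\top\preceq I$. If $\zeta_i$ is either $X_i^2-m_i$ or $\varepsilon_i$, then $E|\zeta_i|^k\le k!(C\sqrt{m_i})^k$, and so
$$E(\pm\zeta_ix_ix_i^\top)^k\preceq k!(C\bar x)^km_ix_ix_i^\top.$$
Because $\hat G_\mu-G_\mu=\sum'(X_i^2-m_i-2\mu\varepsilon_i)v_iv_i^\top$, the event
$$\Omega=\{(1-\eta/2)G_\mu\preceq\hat G_\mu\preceq(1+\eta/2)G_\mu\text{ for all }|\mu|\le M'\}$$
satisfies $P(\Omega^c)\le Cn\exp(-cL^{1/8})$.

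Repeat this argument with $R_0+L^4I$ in place of $R_0$, so that $\bar x=CL^{-2}$. After discarding an event of probability $Cne^{-cL^2}$, we have $\hat G_\mu+L^4I\succeq G_\mu/2$. Since $\hat G_\mu\succeq I/n$, it follows that
$$\hat G_\mu\succeq cL^{-5}G_\mu\quad\text{for all }|\mu|\le M'.\tag{A.6}$$

*Step 3: A pathwise inequality.* Put
$$Y=X-\mu^*,\qquad\Delta=\bar b-b^*,\qquad d=\int(\mu-\mu^*)b\,d\Pi,\qquad J=\int|s-s^*|^2d\Pi.$$
Then $e:=\bar s-s^*=\Delta Y-d$. The derivative of (4.1) toward the point mass at $(b^*,\mu^*)$ is nonnegative. This says that
$$|\bar s|^2-|s^*|^2\le2\langle\Delta,A\rangle-(1-\delta)|e|^2-\delta(J-|e|^2).$$
Hence
$$\mathcal E\le\sum_i\big[2A_i\Delta_i-2\varepsilon_ie_i-(1-2\delta)e_i^2\big]-\delta J.$$
A heavy index contributes at most $2+2\varepsilon_i^2$. For the other indices we use $A_i\Delta_i-\varepsilon_ie_i=\xi_i(\mu^*)\Delta_i+\varepsilon_id_i$.

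By Lemma A.2(i), $\Delta_i=v_i^\top\beta+r_i$ with $|\beta|^2\le4n$ and $|r_i|\le Cp^{-10}$. As $|\Delta_i|\le1$, we have $\beta^\top R_0\beta\le C(h+1)$. Let $\alpha=\hat G_{\mu^*}^{-1}g_{\mu^*}$ and $\hat Q=g_{\mu^*}^\top\alpha$. Set $y_i=Y_iv_i^\top\alpha$ and $\varepsilon_i'=\varepsilon_i$, except that both are zero at heavy indices. Then
$$\hat Q=|y|^2+\alpha^\top R_0\alpha,\qquad g_{\mu^*}^\top\beta=\langle y,e+d-rY\rangle+\alpha^\top R_0\beta.$$
Complete the square in $e$, and use $2\alpha^\top R_0\beta\le\alpha^\top R_0\alpha+\beta^\top R_0\beta$. The terms containing $r$ total at most $\eta\hat Q+1$. We obtain
$$\mathcal E\le(1+C\eta)\hat Q+\big[2\langle y+\varepsilon',d\rangle-\delta J\big]+C\Big(1+h+\sum_{\rm heavy}\varepsilon_i^2\Big).\tag{A.7}$$

*Step 4: The location term.* Let $\iota_i=1\{\theta_i^2\le2M\}$, so that $\sum\iota_i\ge p/2$. Define $\psi_i(\mu)=\iota_i\{1-\varepsilon_i(\theta_i-\mu)/A_i\}$. For every $\mu$, the variable $\psi_i(\mu)(X_i-\mu)$ has mean zero. It is a quadratic in $\mu$ whose coefficients are centered, are independent over $i$, and have bounded variances. By Doob's inequality,
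$$\Psi=p^{-1/2}\sup_{|\mu|\le M'}\|\psi(\mu)(X-\mu)\|_*$$
satisfies $E\Psi^2\le C$.

Let $\psi=\psi(\mu^*)$. We may assume that $|\psi|\le C\sqrt p$ and $\|\psi-\iota\|_*\le p^{3/4}$. By (A.1), $\langle\psi,b\rangle\ge ab_1p/4$ for every $b\in\mathcal B$. Taking the inner product of $\psi$ with $s-s^*=(b-b^*)Y-(\mu-\mu^*)b$ gives, for all $(b,\mu)$,
$$\sqrt p\,b_1|\mu-\mu^*|\le C(|s-s^*|+\Psi).$$
Put $\Xi=p^{-1/2}\|y+\varepsilon'\|_*$. By (A.1), the bracket in (A.7) is at most
$$C\Xi(\sqrt J+\Psi)-\delta J\le C\Xi^2/\eta+\Psi^2.\tag{A.8}$$

*Step 5: Expectations.* Let $\Gamma=|\sum'\xi_i(0)x_i|+\max_k|\sum'_{i\le k}\varepsilon_ix_i|$. Then $|G_\mu^{-1/2}g_\mu|\le C\Gamma$ for $|\mu|\le M'$. We have $E\Gamma^4\le CL^2$ by (A.5), Doob's inequality, and the equivalence of moments of Gaussian polynomials of bounded degree. By (A.6), $\hat Q\le CL^5\Gamma^2$. Also $\Xi^2\le2\hat Q+2\|\varepsilon'\|_*^2/p$. By Cauchy–Schwarz, $\Omega^c$ therefore contributes $o(1)$ to the means of $\hat Q$ and $\Xi^2/\eta$.

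Take a grid of mesh $\eta$ in $[-M',M']$, and let $\mu'$ be the grid point nearest to $\mu^*$. Put $\alpha_\mu=G_\mu^{-1}g_\mu$ and $Q_\mu=g_\mu^\top\alpha_\mu$. On $\Omega$,
$$\hat Q\le Q_{\mu'}+C\eta\Gamma^2,\qquad|G_0^{1/2}(\alpha-\alpha_{\mu'})|\le C\eta\Gamma.$$
For fixed $\mu$, (A.4) and (A.5) give $EQ_\mu\le2D(w)+o(1)$, where $w_i=na$ at heavy indices and $w_i=nm_i(\mu)$ elsewhere. The two parts of Lemma A.1(iii) give $D(w)\le D(1+\theta^2)+C\sqrt L\log L$.

The variable $Q_\mu$ is a quadratic form in independent standardized variables with bounded fourth moments. Its matrix has rank at most $n$ and norm at most $2$, so $\operatorname{var}Q_\mu\le CL$. Maximizing over the grid thus adds at most $C\sqrt{L/\eta}$ to the mean, and
$$E\hat Q1_\Omega\le2D(1+\theta^2)+CL^{7/8}.\tag{A.9}$$

It remains to bound $\Xi$ on $\Omega$. At indices that are not heavy, write
$$y_i=(\theta_i-\mu')v_i^\top\alpha_{\mu'}+\varepsilon_iv_i^\top\alpha_{\mu'}+y_i''.$$
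The last vector has $|y''|\le C\eta\Gamma$, so $\|y''\|_*\le C\eta\Gamma\sqrt p$. The middle vector has $\|\cdot\|_*$-norm at most $C\Gamma^2$.

The first vector has Euclidean norm at most $C\Gamma$. For fixed $\mu$ and $k$, its $k$th partial sum is $f^\top G_\mu^{-1}g_\mu$ with $f=\sum'_{i\le k}(\theta_i-\mu)v_i$. This sum is centered, with variance at most $2f^\top G_\mu^{-1}f\le2p$. Restricting $k$ to $O(\eta^{-2})$ values spaced at most $\eta^2p$ apart changes the largest partial sum by at most $C\eta\Gamma\sqrt p$. There are $O(\eta^{-3})$ grid pairs $(\mu,k)$, so
$$E\Xi^21_\Omega\le C(1+\eta^{-3}+\eta^2L+L^2/p)\le CL^{3/4}.$$
Combining this bound with (A.7)–(A.9) and $D(1+\theta^2)\le CL$ completes the proof. □

*Proof of Corollary 4.1.* On $\Theta_\infty$, Lemma A.1(iii) gives $D(1+\theta^2)=D_p+O(\sqrt L)$. Now use (2.1) with Theorems 3.1 and 4.1. □

For Section 5 we use the Green function of $\mathbb C\setminus(-\infty,0]$ with pole at $x>0$, and its potentials:
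$$g(z,x)=\log\Big|\frac{\sqrt z+\sqrt x}{\sqrt z-\sqrt x}\Big|,\qquad U^\nu(z)=\int g(z,x)\,\nu(dx).$$
The kernel is symmetric on $(0,\infty)$, so $\int U^\nu d\chi=\int U^\chi d\nu$ for the measures used below.

*Lemma A.3.* For $0<m<1$, let $\nu_m$ have density $\{2\pi\mathbf K(m)\sqrt{x(x-m)(1-x)}\}^{-1}$ on $(m,1)$.

(i) $U^{\nu_m}=1$ on $[m,1]$, and $\int x\,d\nu_m=\kappa(m)$.

(ii) There is an absolutely continuous signed measure $\chi_m$ on $[m,1]$, of total mass $\kappa(m)$, with $U^{\chi_m}(x)=x$ on $[m,1]$.

(iii) For some $m\in[a,1)$, $\chi_m$ is a positive measure and $U^{\chi_m}(x)\ge x$ on $[a,1]$.

*Proof.* Let $F$ be analytic in the upper half-plane and continuous up to the real line, apart from at most inverse square-root singularities at $0,m,1$. Suppose that $F=O(|z|^{-3/2})$ at infinity, that $F$ is imaginary on $(-\infty,0)$, and that $F$ is real on $(0,m)\cup(1,\infty)$. Extend $\operatorname{Re}\int_0^zF$ evenly to the lower half-plane. This function is bounded and continuous, and it vanishes on $(-\infty,0]$. Its distributional Laplacian in the slit plane is the measure $-2\operatorname{Im}F(x)\,dx$ on $(m,1)$. By the maximum principle, it is the potential of the density $\pi^{-1}\operatorname{Im}F$ on $(m,1)$.

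For (i), take $F=\{2\mathbf K(m)\sqrt{z(m-z)(1-z)}\}^{-1}$, positive on $(0,m)$. Its integral over $(0,m)$ is $1$, and it is imaginary on $(m,1)$. The substitution $x=1-(1-m)\sin^2\phi$ gives $\int x\,d\nu_m=\kappa(m)$.

For (ii), let $\omega(z)=\sqrt{(m-z)/\{z(1-z)\}}$, positive on $(0,m)$. Put
$$f(x)=\frac1\pi\sqrt{\frac{1-x}{x-m}},\qquad q(z)=\sqrt z-\int_m^1\frac{f(x)\,dx}{\sqrt x+\sqrt z}.$$
The elementary formula $\int_m^1f(x)(x-z)^{-1}dx=\sqrt{(1-z)/(m-z)}-1$ shows that
$$F(z):=\omega(z)\int_m^1\frac{\sqrt xf(x)}{x-z}\,dx=1-\omega(z)q(z).$$
The first expression gives the required behavior off $[m,1]$ and at infinity. The second gives $F=1+i|\omega|q$ on $(m,1)$. So the density $|\omega|q/\pi$ on $(m,1)$ has potential $x-\int_0^{\min(x,m)}\omega q$ at $x\in(0,1]$. Define
$$j(m)=\int_0^m\omega q\,dx,\qquad\chi_m=\pi^{-1}|\omega|q\,1_{(m,1)}dx+j(m)\nu_m.$$
Its potential is $x$ on $[m,1]$, and its mass is $\int U^{\nu_m}d\chi_m=\int x\,d\nu_m$.

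For (iii), note that $q$ is strictly increasing on $(0,\infty)$. Thus $j(m)\ge0$ forces $q(m)>0$, and then $\chi_m$ is positive. If $j(a)\ge0$, take $m=a$. Otherwise, since $j$ is continuous and $j(m)\to1$ as $m\to1$, choose $m>a$ with $j(m)=0$. Then $q$ changes sign once on $(0,m)$, from negative to positive. Hence $\int_0^x\omega q\le0$ for $x\le m$, which proves the inequality. □

*Lemma A.4.* Take any sequence of variance vectors in $[a,1]^p$ and of weights with $w_i\ge1$ and $\sum w_i\le(1+M)p$. The measures with mass $2(H_w)_{ii}/L$ at each $A_i$ have bounded total mass. Every subsequential weak limit $\nu$ satisfies $U^\nu\le1$ on $[a,1]$. Under (F), $U^\nu=1$ almost everywhere on $[a,1]$.

*Proof.* Lemma A.1(i) bounds the mass. Fix a nonreal $z$. Put $\tau=(1-\sqrt z)/(1+\sqrt z)$ and $B=\operatorname{diag}\{(t_i-\tau)/(1-\bar\tau t_i)\}$. Then $|B_{ii}|=e^{-g_i}$ with $g_i=g(z,A_i)$. Moreover,
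$$\frac{1-B_{ii}\overline{B_{jj}}}{1-t_it_j}=\frac{1-|\tau|^2}{(1-\bar\tau t_i)(1-\tau t_j)}.$$
So $K_w-BK_wB^*$ is positive semidefinite of rank one, with trace at most $Cp$. Since $BK_wB^*$ is unitarily similar to $K_{we^{-2g}}$,
$$\log\det(I+K_w)-\log\det(I+K_{we^{-2g}})\le L+C.$$
The function $g(z,\cdot)$ is bounded and Lipschitz on $[a,1]$. By Taylor's theorem and Lemma A.1(ii), the left side is at least $2\sum_ig_i(H_w)_{ii}-C_z$, where $C_z$ does not depend on $p$. Hence $U^\nu(z)\le1$. Fatou's lemma extends this bound to $z\in[a,1]$.

Now assume (F). We claim that $\nu([a,1])\ge\nu_a([a,1])$. Fix a small $\gamma>0$; constants in the rest of this proof may depend on it. Truncate the density of $\nu_a$ from above to get a measure $\nu'$ that loses mass at most $\gamma$. Put $N=(1-\gamma)L/2$ and $k=\lfloor N\nu'([a,1])\rfloor$. Define $x_1,\dots,x_k$ by $\nu'([a,x_j])=j/N$. Consecutive points are at distance of order $1/L$.

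By (F), there are $p^{1-o(1)}$ disjoint index sets $S$ of size $k$ whose variances $y_1,\dots,y_k$ satisfy $|y_j-x_j|\le L^{-2}$. Uniformly in $S$ and $i$,
$$\frac1N\sum_{j\ne i}g(y_i,y_j)\le U^{\nu'}(y_i)+o(1)\le1+o(1).$$
Indeed, $|y_i-y_j|\ge c|i-j|/L$, so the terms with $|i-j|\le\epsilon L$ contribute $O(\epsilon\log(1/\epsilon))$. For each fixed $\epsilon$, the remaining terms form a Riemann sum of a uniformly continuous function.

Let $K_S=(1/(1-t_it_j))_{i,j\in S}$. By Cauchy's determinant formula, the diagonal entry of $K_S^{-1}$ belonging to $y_i$ is at most
$$\exp\Big\{2\sum_{j\ne i}g(y_i,y_j)\Big\}\le p^{1-\gamma+o(1)}.$$
Therefore $\lambda_{\min}(K_S)\ge1/\operatorname{tr}K_S^{-1}\ge p^{-1+\gamma-o(1)}$.

Let $\tilde v_i=(t_i^l)_{l\ge0}\in\ell^2$. The operator $\sum_iw_i\tilde v_i\tilde v_i^\top$ has the same nonzero eigenvalues $\sigma_j$ as $K_w$. Compress it to the orthogonal complement of its top $k-1$ eigenvectors. That complement meets the span of $\{\tilde v_i:i\in S\}$ nontrivially, so each $S$ contributes at least $\lambda_{\min}(K_S)$ to the trace of the compression. Thus $\sum_{j\ge k}\sigma_j\ge p^{\gamma-o(1)}$. By Lemma A.1(i), $\sigma_k\to\infty$, and hence $\operatorname{tr}H_w\ge(1-o(1))k$. Letting $p\to\infty$ and then $\gamma\to0$ proves the claim.

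It follows that $\int(1-U^\nu)\,d\nu_a=\nu_a([a,1])-\nu([a,1])\le0$. The integrand is nonnegative and $\nu_a$ has a positive density, so $U^\nu=1$ almost everywhere on $[a,1]$. □

*Proof of Theorem 5.1.* Take weights as in Lemma A.4. Along any weakly convergent subsequence, Lemmas A.3 and A.4 give
$$\frac{2D(w)}L\to\int x\,d\nu=\int U^{\chi_a}d\nu=\int U^\nu d\chi_a=\kappa(a).$$
Hence $2D(1+\theta^2)/L\to\kappa(a)$ uniformly over $\Theta_2$, which includes $\theta=0$. Apply Theorems 3.1, 3.2, and 4.1. □

*Proof of Theorem 5.2.* Take $m$ from Lemma A.3(iii). For arbitrary variances in $[a,1]$, every limit $\nu$ in Lemma A.4 satisfies
$$\int x\,d\nu\le\int U^{\chi_m}d\nu=\int U^\nu d\chi_m\le\kappa(m).$$
By Theorems 3.2 and 4.1, the upper limit in the theorem is at most $\kappa(m)$. Conversely, for each $m'\in[a,1)$, Theorem 5.1 applied to equally spaced variances on $[m',1]$ shows that the lower limit is at least $\kappa(m')$. So $m$ maximizes $\kappa$ on $[a,1)$, and the limit equals $\kappa(m)$. □

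*Proof of Theorem 6.1.* The bound $|\bar s|^2\le2p$ shows that $\hat\theta^{HM}$ has risk at most $6$ at every $\theta$. Since $P(|\theta|^2>2p)$ is exponentially small, the second assertion follows from Theorem 5.1 with $M=2$.

For the first assertion, let $b^\circ=A/(1+A)\in\mathcal B$ and $s^\circ=b^\circ X$, so that $E(\theta\mid X)=X-s^\circ$. Write $\hat\theta^{SM}=X-\hat s$, where $\hat s=\hat bY$ and $Y=X-\hat\mu$. Then $p\cdot\mathrm{ave}\ r_p\ge E|\hat s-s^\circ|^2$.

Marginally, the $X_i$ are independent $N(0,1+A_i)$. The variables $\zeta_i=A_i-b_i^\circ X_i^2$ and $s_i^\circ$ are centered and uncorrelated. Their fourth moments are bounded, and their variances are bounded below. Put $k=\lceil p^{2/3}\rceil$. Form $\lfloor p/(5k)\rfloor$ disjoint windows, each consisting of five consecutive blocks $W_1,\dots,W_5$ of $k$ indices. In a given window, consider the following events.

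1. All sums of $\zeta_i$ and of $s_i^\circ$ over subintervals of $W_1$, $W_3$, or $W_5$ are at most $\sqrt k$ in absolute value.
2. Each of $\sum_{W_2}\zeta_i$, $\sum_{W_4}\zeta_i$, $\sum_{W_2}s_i^\circ$, and $-\sum_{W_4}s_i^\circ$ is at least $3\sqrt k$.
3. The sum of $X_i^2$ over the window is at most $Ck$. On each block, the squared distance from $s^\circ$ to the span of $1$ and $X$ is at least $c$.

By the invariance principle, events 1 and 2 hold together with probability bounded away from zero, uniformly over windows. Event 3 has probability tending to one. To see this, note that on a block $b^\circ$ is asymptotically linear in $i$, with slope of order $1/p$. By the law of large numbers, the squared distance is then of order $k^3/p^2\asymp1$.

Suppose that all three events hold. If $\hat b$ is constant on one of $W_1,W_3,W_5$, then event 3 shows that the window contributes at least $c$ to $|\hat s-s^\circ|^2$.

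Otherwise $\hat b$ jumps inside each of these three blocks. Let $S$ be the stretch between jumps in $W_1$ and $W_3$ if $\hat\mu\ge0$, and between jumps in $W_3$ and $W_5$ if $\hat\mu<0$. Adding a small constant of either sign to $\hat b$ on $S$ is feasible, so optimality gives $\sum_S(\hat b_iY_i^2-A_i)=0$. Therefore
$$\sum_SY_i(\hat s_i-s_i^\circ)=\sum_S\zeta_i+\hat\mu\sum_Ss_i^\circ\ge(1+|\hat\mu|)\sqrt k.$$
Since $\sum_SY_i^2\le Ck(1+\hat\mu^2)$, Cauchy–Schwarz again gives a contribution of at least $c$. Summing over windows yields $E|\hat s-s^\circ|^2\ge cp^{1/3}$. □
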